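# Pair Inequalities and Integrality Gaps: Vertex Coloring with Bounded Dilworth Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Gschwind and Irnich (2014) stabilize column generation with pair inequalities, which arise when one row can be replaced by another in every column. We ask whether this replacement order also controls the quality of the LP bound. We consider set-partitioning formulations with unit costs whose columns are closed under taking subsets, and let $d$ be the number of chains needed to cover the order. For vertex coloring, $d$ is the Dilworth number of the graph. We prove that the chromatic number exceeds the fractional chromatic number by less than $2d^{d(d-1)/2}$, whatever the number of vertices. We also construct graphs for which the difference is $2^{\Omega(d)}$. No bound in $d$ alone holds for general matrices of this type: with at most $m$ rows and $m\ge 3d$, their worst-case additive gap is $\Theta(d\log^2(m/d))$.

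*Key words:* Column generation, dual inequalities, integrality gap, vertex coloring, Dilworth number

## 1. Introduction

Column generation (CG) is valued for the strength of its LP bounds, but it often converges slowly. Valério de Carvalho (2005) and Ben Amor *et al.* (2006) accelerate it with inequalities that some optimal dual solution is known to satisfy. Gschwind and Irnich (2014) trace one family of these inequalities back to a property of the coefficient matrix. If row $h$ can be replaced by row $i$ in every column that contains $h$ but not $i$, the *pair inequality* $\pi_h\ge\pi_i$ may be imposed on the dual variables. All such inequalities together preserve the LP bound.

For the *bin packing problem* (BP), the replacements order all rows in a single chain. For the *vertex coloring problem* (VC) and the *bin packing problem with conflicts* (BPC), several chains may be needed. Gschwind and Irnich use the order to compute the LP bound faster. We ask what it says about the bound itself: *if few chains suffice, must the LP bound be close to the integer optimum?*

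Formally, let $A\in\{0,1\}^{I\times J}$ have $m=|I|$ rows, and identify each column $a_j$ with a subset of $I$. Throughout, $A$ is *hereditary*: every subset of a column is a column, and every row occurs in some column. We compare

$$
z_P=\min\{\mathbf 1^\top\lambda: A\lambda=\mathbf 1,\ \lambda\ge 0\}
\qquad\text{and}\qquad
z_{IP}=\min\{\mathbf 1^\top\lambda: A\lambda=\mathbf 1,\ \lambda\in\mathbb Z_+^J\},
$$

and call $z_{IP}-z_P$ the *gap*. In VC, the columns are the independent sets of a graph $G$ (Mehrotra and Trick, 1996). Then $z_{IP}$ is the chromatic number $\chi(G)$, and $z_P$ is the fractional chromatic number $\chi_f(G)$. The least number $d$ of chains is the *Dilworth number* of $G$ (Földes and Hammer, 1978).

Graphs with $d\le 4$ are perfect (Payan, 1983), so their gap is zero. For larger $d$, eliminating dominated vertices and applying the greedy bound of Lovász (1975) gives $\chi\le(1+\ln d)\chi_f$. We know of no earlier additive bound in terms of $d$.

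More is known for packing problems. Karmarkar and Karp (1982) bound the gap of BP by $O(\log^2 m)$, and Hoberg and Rothvoss (2017) by $O(\log m)$. That gap was recently shown to be unbounded (OpenAI, 2026), and it can have order $\sqrt{\log m/\log\log m}$ (*Slot trees*, 2026). Caprara *et al.* (2003) give an asymptotic approximation scheme for vector packing with a constant number of chains. These results use numerical item weights, which a general matrix does not have.

The paper makes three contributions. First, we show that the gap of VC is bounded by a function of $d$ alone, in contrast to BP. For fixed $d$, this gives a polynomial algorithm that colors within an additive constant of the optimum. The proof rests on a structural fact: every independent set lies in one of boundedly many induced subgraphs that are easy to color.

Second, we show that this function must grow exponentially. The construction uses $O(\log k)$ chains to superimpose $k$ rounding errors of different scales.

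Third, we determine the worst-case gap of hereditary matrices up to a constant factor. It is $\Theta(d\log^2(m/d))$ for $m\ge 3d$. In particular, the improvement from $\log^2 m$ to $\log m$ for BP cannot be obtained from the replacement order alone.

Section 2 introduces chains and their basic properties. Section 3 treats VC, Section 4 treats general matrices, and Section 5 concludes. All proofs are in the Appendix.

## 2. Chains of Valid Replacements

**Definition 1. (Chains and Width)** A pair $(h,i)$ of distinct rows is a *valid replacement* if $(a\setminus\{h\})\cup\{i\}$ is a column for every column $a$ with $h\in a$ and $i\notin a$. A *chain* is a nonempty sequence of distinct rows in which $(h,i)$ is valid whenever $h$ precedes $i$. The *width* of $A$ is the least number of chains that partition $I$.

Fix a partition into chains. A *prefix* is an initial segment of one of them. For a prefix $T$, let

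$$c_T(\lambda)=\sum_{j\in J}|a_j\cap T|\,\lambda_j .$$

**Proposition 1.** *If $\lambda\in\mathbb Z_+^J$ satisfies $c_T(\lambda)\ge|T|$ for every prefix $T$, then $z_{IP}\le\mathbf 1^\top\lambda$.*

This is the usual interpretation of a column as a collection of slots, each of which may receive a later row of its chain. Eisenbrand *et al.* (2013) use it for BP.

*Vertex Coloring.* Let $N(v)$ be the set of neighbors of vertex $v$. The second part of the next proposition applies the row elimination of Gschwind and Irnich (2014, Proposition 6).

**Proposition 2.** *Let $G$ be a graph.*

*(i) The pair $(h,i)$ is a valid replacement if and only if $N(i)\subseteq N(h)\cup\{h\}$. Hence the width equals the Dilworth number $d$ of $G$.*

*(ii) $G$ has an induced subgraph with the same values of $\chi$ and $\chi_f$ whose vertices are partitioned into $d$ chains $C_1,\dots,C_d$, each of which is a clique.*

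We call a graph with such a partition *reduced*. Write $T_v$ for the prefix that ends in $v$. Part (i) implies that, in a reduced graph,

$$
T_u\cup T_v\ \text{ is a clique whenever } u \text{ and } v \text{ are adjacent.}\tag{1}
$$

## 3. The Gap for Vertex Coloring

### 3.1. Splitting Along Odd Cycles

Let $G$ be reduced. A *tail set* $W$ consists of one final segment, possibly empty, of each chain. Its *link graph* has the nodes $1,\dots,d$. Two distinct nodes $c,c'$ are linked if an edge of $G$ joins $W\cap C_c$ and $W\cap C_{c'}$.

If the link graph is bipartite, coloring is easy: the chains on one side use the colors in increasing order, and those on the other side use them in decreasing order. Odd cycles are the obstruction, and each of them can be broken.

**Proposition 3.** *Consider an odd number $l\ge 3$ of distinct chains of a reduced graph, indexed cyclically by $u=1,\dots,l$. Each can be split into an initial segment $H_u$ and the remaining final segment $R_u$, either possibly empty, such that for all $u$:*

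*(i) every vertex of $H_u$ is adjacent to every vertex of $H_{u+1}$;*

*(ii) no vertex of $R_u$ is adjacent to a vertex of $R_{u+1}$.*

The split is a fixed point of a composition of decreasing maps. Composing two-variable constraints around a cycle is familiar from the loop residues of Shostak (1981).

**Example 1.** Take three cliques with $2n$ vertices each. Join the $r$th vertex of one to the $s$th vertex of another if $r+s\le 2n$. Then $H_u$ consists of the first $n$ vertices of the $u$th clique. An independent set meets at most one of $H_1,H_2,H_3$. Deleting the other two gives a tail set that contains it and whose link graph is a path.

Repeating this step yields the structural result.

**Proposition 4.** *A reduced graph with $d$ chains has a family of at most $d^{d(d-1)/2}$ tail sets, all with bipartite link graphs, such that every independent set is contained in one of them.*

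### 3.2. Rounding the LP Solution

Proposition 4 divides a fractional coloring into boundedly many parts. We distribute the vertices among these parts with the matching technique of Shmoys and Tardos (1993). Each part then costs fewer than two additional colors.

**Theorem 1.** *Every graph $G$ with Dilworth number $d\ge1$ satisfies*

$$\chi(G)<\chi_f(G)+2\,d^{d(d-1)/2}.$$

*For fixed $d$, a coloring with fewer than $\chi_f(G)+2d^{d(d-1)/2}$ colors can be computed in polynomial time.*

### 3.3. An Exponential Lower Bound

Our lower bounds rest on the fact that three orders of one set cannot always be balanced simultaneously. Eisenbrand *et al.* (2013) linked this question to BP. Newman *et al.* (2012) proved that the imbalance can be logarithmic, and Franks (2021) gave a simpler proof and a mean-square bound. We use a self-contained version with Haar functions, which have served in discrepancy theory since Roth (1954).

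A *cell of level $u$* of a unit interval $[w,w+1)$ is one of the $2^u$ equal half-open intervals into which it divides. Let $t_1(v)$, $t_2(v)$, and $t_3(v)$ be the left end, the midpoint, and the right end of a cell $v$. Writing $[\cdot]$ for the indicator of a condition, define

$$
\psi_v(\theta)=[t_1(v)\le\theta]-2\,[t_2(v)\le\theta]+[t_3(v)\le\theta].\tag{2}
$$

This function is $1$ on the left half of $v$, $-1$ on the right half, and $0$ elsewhere.

**Proposition 5.** *Let $\Psi=\sum_v\zeta_v\psi_v$, where $v$ ranges over all cells of levels $0,\dots,n-1$ of a unit interval and all $|\zeta_v|\ge 1/2$. Then:*

*(i) $\Psi(\theta)\le-n/2$ for some $\theta$ in the interval;*

*(ii) $\int|\Psi|\ge\frac12\sqrt{n/3}$.*

Cells of the same level are ordered alike by $t_1$, $t_2$, and $t_3$, so one chain can represent them. Using a separate chain for each level would be too expensive. Instead, we place all levels side by side in one chain and superimpose them by translations. The translations are assembled bit by bit.

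*Construction.* Fix $D\ge2$ and put $k=2^D$. Let $\mathcal V$ contain the cells of level $u$ of $[u,u+1)$, for $u=0,\dots,k-1$. A *pattern* is a pair $(v,j)\in\mathcal V\times\{0,\dots,k-1\}$. Write $j=\sum_{i=1}^D b_i(j)2^{i-1}$ in binary.

The graph $G_D$ has $3D+1$ *layers*, each with $\omega=|\mathcal V|k/2$ vertices. Every vertex represents two patterns, and every pattern is represented once in each layer.

- **The core layer.** For each $v\in\mathcal V$, group the $k$ patterns $(v,j)$ into pairs and create one vertex per pair. For $s=1,2,3$, the core also serves as layer $(s,0)$, in which this vertex has *position* $t_s(v)$.
- **The layers $(s,i)$, for $s=1,2,3$ and $i=1,\dots,D$.** For each $b\in\{0,1\}$, sort the patterns with $b_i(j)=b$ by the value $t_s(v)+(j\bmod 2^i)$. Pair them consecutively, and create one vertex with *label* $b$ per pair. Its *position* is the larger of the two values if $i$ is odd, and the smaller if $i$ is even.

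There are three kinds of edges, and no others.

- Each layer is a clique.
- For $s\ne s'$ and $i\ge1$, vertices of layers $(s,i)$ and $(s',i)$ are adjacent if their labels differ.
- Take a vertex with position $p$ in layer $(s,i-1)$ and a vertex with position $p'$ and label $b$ in layer $(s,i)$. They are adjacent if their *slack*
$$(-1)^{i-1}\bigl(p'-p-b\,2^{i-1}\bigr)\tag{3}$$
is negative.

**Theorem 2.** *For every integer $D\ge2$, the graph $G_D$ has Dilworth number at most $6D+1$, and*

$$\chi(G_D)-\chi_f(G_D)\ \ge\ \frac{2^{D/2}}{144\,D(D+1)}-1 .$$

Let $f(d)$ be the supremum of $\chi-\chi_f$ over all graphs with Dilworth number at most $d$. As $d\to\infty$, Theorems 1 and 2 give

$$2^{(1/12-o(1))d}\ \le\ f(d)\ \le\ 2^{O(d^2\log d)}.$$

## 4. The Gap for General Matrices

Theorem 1 uses the fact that infeasibility in VC is caused by pairs of rows. Without this property, the gap can grow with $m$ even for a single chain. The upper bound below adapts the iterated grouping of Karmarkar and Karp (1982). It rounds prefix demands instead of item weights.

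**Theorem 3.**

*(i) If the $m$ rows of a hereditary matrix can be partitioned into $d$ chains, then*

$$z_{IP}-z_P\le d\Bigl(1+\ln\frac md\Bigr)\Bigl(6+4\log_2\frac md\Bigr).$$

*(ii) For all integers $d\ge1$ and $n\ge5$, there is a hereditary matrix with width at most $d$, fewer than $3d\cdot4^n$ rows, and gap at least $d\,n(n-4)/36$.*

*Consequently, for $m\ge3d$, the largest gap of a hereditary matrix with at most $m$ rows and width at most $d$ is $\Theta(d\log^2(m/d))$.*

*Bin Packing with Conflicts.* For BPC with item weights $w_i$, the pair $(h,i)$ is valid if $w_h\ge w_i$ and $N(i)\subseteq N(h)\cup\{h\}$ (Gschwind and Irnich, 2014, Theorem 2). Part (i) therefore applies to any partition of this order into $d$ chains. No analog of Theorem 1 holds for BPC, because it contains BP, where $d=1$ and the gap is unbounded (OpenAI, 2026).

## 5. Conclusions

The order behind the pair inequalities also limits the integrality gap. For hereditary set-partitioning problems with unit costs, $d$ chains guarantee a gap of $O(d\log^2(2m/d))$, and this is best possible for $m\ge3d$. For VC, the dependence on the number of rows can be removed entirely, but only at a cost exponential in $d$.

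These are worst-case statements. The constant in Theorem 1 is far too large to explain computational experience. We have also not determined the exact growth of $f$: its logarithm lies between order $d$ and order $d^2\log d$. A smaller family in Proposition 4 would immediately improve the upper bound.

## Appendix

### A. Proofs

**Proof of Proposition 1:**
Take $\lambda_j$ copies of each column $a_j$, and call their elements slots. In each chain, sort the slots in chain order and assign the $r$th row to the $r$th slot. By the prefix inequalities, this slot exists and is not later than the row.

Consider one copy of a column and delete its unused slots. In a given chain, let its slots be $h_1<\dots<h_p$. They receive rows $i_1<\dots<i_p$ with $h_u\le i_u$. Replace $h_u$ by $i_u$ for $u=p,p-1,\dots,1$. At each step, either $i_u=h_u$, or $i_u$ is absent from the current set and the replacement is valid.

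After all chains are treated, the rows assigned to this copy form a column. These columns partition $I$. □

**Proof of Proposition 2:**
(i) Suppose $N(i)\subseteq N(h)\cup\{h\}$. An independent set containing $h$ contains no neighbor of $i$ other than possibly $h$. Thus the replacement is valid. Conversely, if $v\in N(i)\setminus(N(h)\cup\{h\})$, the replacement fails for the column $\{h,v\}$.

The Dilworth number is the largest size of an antichain in this preorder. By Dilworth's theorem, it equals the width.

(ii) Take a partition into $d$ chains. If $h$ precedes $i$ in a chain and they are not adjacent, then $N(i)\subseteq N(h)$. In any integer or fractional coloring of $G-i$, we can add $i$ to every set that contains $h$. Deleting $i$ therefore changes neither $\chi$ nor $\chi_f$, and the chains remain chains. Repeat until every chain is a clique. □

**Proof of Proposition 3:**
Number the vertices of each chain $1,2,\dots$. By (1), the neighbors of vertex $r$ of chain $u$ in chain $u+1$ form an initial segment. Its length $g_u(r)$ is nonincreasing in $r$.

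Put $\varphi_u(r)=g_u(r)+1/(r+1)$. These values are nonintegral and strictly decreasing in $r$. Interpolate them linearly and continue with slope $-1$ at both ends. This gives a continuous, strictly decreasing function $\varphi_u:\mathbb R\to\mathbb R$. Vertex $r$ of chain $u$ is adjacent to vertex $s$ of chain $u+1$ if and only if $s\le\varphi_u(r)$.

Since $l$ is odd, $\varphi_l\circ\dots\circ\varphi_1$ is continuous and decreasing. It therefore has a fixed point $p_1$. Define $p_{u+1}=\varphi_u(p_u)$, so that $p_{l+1}=p_1$. Let $H_u$ consist of the vertices $r\le p_u$ of chain $u$.

If $r\le p_u$ and $s\le p_{u+1}$, then $s\le\varphi_u(p_u)\le\varphi_u(r)$, which proves (i). If $r>p_u$ and $s>p_{u+1}$, then $s>\varphi_u(p_u)>\varphi_u(r)$, which proves (ii). □

**Proof of Proposition 4:**
Let $W$ be a tail set whose link graph has $e$ edges. We show by induction on $e$ that at most $d^e$ tail sets with bipartite link graphs suffice for the independent subsets of $W$. The proposition is the case $W=I$, where $e\le d(d-1)/2$.

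If the link graph of $W$ is bipartite, take $W$ itself. Otherwise it has an odd cycle of length $l\le d$. Apply Proposition 3 to the chains of this cycle, and put

$$W_u=W\setminus(H_u\cup H_{u+1}),\qquad u=1,\dots,l.$$

Each $W_u$ is a tail set. By Proposition 3(ii), its link graph lacks the $u$th edge of the cycle, so it has at most $e-1$ edges.

By Proposition 3(i), an independent set $S\subseteq W$ does not meet two consecutive sets $H_u,H_{u+1}$. Since $l$ is odd, it must miss two consecutive ones. Hence $S\subseteq W_u$ for some $u$. Applying the induction hypothesis to all $W_u$ gives at most $l\,d^{e-1}\le d^e$ tail sets. □

**Proof of Theorem 1:**
By Proposition 2, we may assume that $G$ is reduced. Let $\mathcal W$ be the family of Proposition 4, and let $\lambda$ be an optimal LP solution. Assign every independent set to one member of $\mathcal W$ that contains it.

Let $\mu_W$ be the total $\lambda$-weight of the sets assigned to $W$, and let $y^W_v$ be the weight of those among them that contain $v$. Then $\sum_W\mu_W=\chi_f(G)$ and $\sum_Wy^W_v=1$. Moreover, $y^W$ vanishes outside $W$, and

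$$
y^W(K):=\sum_{v\in K}y^W_v\le\mu_W\quad\text{for every clique }K.\tag{4}
$$

*Distributing the vertices.* For each chain $C$ and each $W$, lay intervals of lengths $y^W_v$, $v\in C$, end to end in chain order, starting at $0$. Cut this line into unit *boxes*, numbered $1,2,\dots$. The overlap lengths define a fractional matching between vertices and boxes. It covers every vertex exactly once and every box at most once.

Bipartite matching polytopes are integral. Hence all vertices can be matched to distinct boxes with which they have positive overlap. If $v$ is matched to box number $r(v)$ of $(C,W)$, we give $v$ to $W$. Positive overlap implies

$$
v\in W\qquad\text{and}\qquad r(v)<y^W(T_v)+1.\tag{5}
$$

*Coloring one part.* Fix $W$ and a bipartition of its link graph. Use $M=\lceil\mu_W\rceil+1$ new colors for the vertices given to $W$. A vertex $v$ receives color $r(v)$ if its chain is on the first side, and color $M+1-r(v)$ otherwise. By (4) and (5), these colors lie in $\{1,\dots,M\}$.

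Vertices of one chain receive distinct colors. Adjacent vertices $u,v$ of different chains lie on opposite sides. By (1), (4), and (5),

$$r(u)+r(v)<y^W(T_u\cup T_v)+2\le\mu_W+2\le M+1 .$$

Equal colors would require $r(u)+r(v)=M+1$, so the coloring is proper. Since $M<\mu_W+2$, the total number of colors is less than $\chi_f(G)+2|\mathcal W|$.

*Running time.* A minimum chain partition is found by bipartite matching. The reduced graph has at most $(m+1)^d$ independent sets, so the LP has polynomial size for fixed $d$. Constructing $\mathcal W$ requires a bounded number of fixed points of rational piecewise linear functions. The rounding requires one more matching. Finally, the deleted vertices are colored in reverse order of deletion. □

**Proof of Proposition 5:**
(i) Start with the cell of level $0$, and always pass from the current cell $v$ to the half on which $\zeta_v\psi_v\le-1/2$. After $n$ steps, $\Psi\le-n/2$ on the remaining interval.

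(ii) Let $S_n$ be a sum of $n$ independent uniform signs. We claim that for every convex function $F$, the mean of $F(\Psi)$ over the unit interval is at least $\mathbb E\,F(S_n/2)$. This is clear for $n=0$.

On a cell $v$ of level $n-1$, the coarser levels contribute a constant $a$. By convexity, the mean of $F(\Psi)$ on $v$ is

$$\tfrac12\bigl(F(a+\zeta_v)+F(a-\zeta_v)\bigr)\ \ge\ \tfrac12\bigl(F(a+\tfrac12)+F(a-\tfrac12)\bigr)=:\tilde F(a).$$

The function $\tilde F$ is convex, and the induction hypothesis for $\tilde F$ proves the claim.

Now take $F=|\cdot|$. Since $\mathbb E S_n^2=n$ and $\mathbb E S_n^4\le3n^2$, Hölder's inequality gives

$$\mathbb E|S_n|\ge(\mathbb E S_n^2)^{3/2}(\mathbb E S_n^4)^{-1/2}\ge\sqrt{n/3}.\qquad\square$$

**Proof of Theorem 2:**
*Dilworth number.* Fix a label in layer $(s,i)$. If $i$ is odd, all slacks (3) involving a vertex with this label increase with its position. If $i$ is even, they all decrease. The other adjacencies do not depend on the position. Hence these vertices have nested closed neighborhoods and form a chain.

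The cells in $\mathcal V$ are disjoint, so $t_1,t_2,t_3$ order them alike. Thus the core is also a chain. This gives $6D+1$ chains.

*LP value.* The vertices representing one pattern form an independent set. Indeed, their labels agree for each $i$. The slacks would be zero at the pattern's own values, and the choice of positions can only increase them. Weight $1/2$ on each of these $2\omega$ sets gives a fractional coloring. Since each layer is a clique, $\chi_f(G_D)=\omega$.

*Complete color classes.* Consider a coloring with $\omega+g$ colors. Call a color class *complete* if it meets every layer. Each layer is missed by exactly $g$ classes. The number of complete classes is therefore $\omega-\nu$, where

$$0\le\nu\le3Dg .$$

Each layer has exactly $\nu$ vertices outside complete classes.

A complete class determines a pattern $(v,j)$. Its core vertex gives $v$, and the common label of its three vertices in the layers $(s,i)$ gives $b_i(j)$. Let $x_{vj}$ count the complete classes with pattern $(v,j)$, and put $\zeta_{vj}=x_{vj}-1/2$. Then $|\zeta_{vj}|\ge1/2$.

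*The total slack is small.* Fix $s$ and $i\ge1$, and let

$$\Sigma=\frac12\sum_{(v,j)}\bigl(t_s(v)+(j\bmod2^{i-1})\bigr).$$

Suppose a sorted list of numbers in $[0,2k]$ is paired consecutively, and one number is chosen from each pair. The sum of the chosen numbers differs from half the total by at most $k$. Each layer comes from at most two such lists. Therefore both of the following sums are within $2k$ of $\Sigma$:

- the sum of $p$ over all vertices of layer $(s,i-1)$;
- the sum of $p'-b\,2^{i-1}$ over all vertices of layer $(s,i)$.

All their terms lie in $[0,2k]$. Restricting to complete classes removes $\nu$ terms from each sum. Hence the slacks (3) of the complete classes between these two layers add up to at most $4k+2k\nu$. Each of these slacks is nonnegative.

Consider a complete class with pattern $(v,j)$ and position $p_s$ in layer $(s,D)$. By telescoping, $|p_s-t_s(v)-j|$ is at most the sum of its $D$ slacks for this $s$. Thus

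$$
\sum_{\text{complete classes}}|p_s-t_s(v)-j|\le2kD(\nu+2).\tag{6}
$$

*The prefix errors are small on average.* Define

$$F_s(\theta)=\sum_{(v,j)}\zeta_{vj}\,[t_s(v)+j\le\theta].$$

This is the difference between the first and the last of the following four counts:

1. the number of complete classes with $t_s(v)+j\le\theta$;
2. the number of complete classes with $p_s\le\theta$;
3. the number of vertices of layer $(s,D)$ with position at most $\theta$;
4. half the number of patterns with $t_s(v)+j\le\theta$.

By (6), the absolute difference of the first two has integral at most $2kD(\nu+2)$. The second and third differ by at most $\nu$. The third and fourth differ by at most $1/2$ for each label. Consequently,

$$
\int_0^{2k}|F_s|\le2k\bigl(D(\nu+2)+\nu+1\bigr)\le2k(D+1)(\nu+2).\tag{7}
$$

*Conclusion.* By (2),

$$F_1-2F_2+F_3=\sum_{(v,j)}\zeta_{vj}\,\psi_{v+j},$$

where $v+j$ is the translate of $v$ by $j$. For $w=0,\dots,k-1$, the translates in $[w,w+1)$ are exactly its cells of levels $0,\dots,w$, each occurring once. Proposition 5(ii) and (7) give

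$$8k(D+1)(\nu+2)\ \ge\ \sum_{w=0}^{k-1}\frac12\sqrt{\frac{w+1}3}\ \ge\ \frac{k^{3/2}}6 .$$

Hence $3Dg+2\ge2^{D/2}/(48(D+1))$, which implies the stated bound. □

**Proof of Theorem 3:**
(i) Put $\Lambda=d(1+\ln(m/d))$. By concavity, $\sum_C(1+\ln|C|)\le\Lambda$, where $C$ ranges over the chains. Consider any system $c_T(\lambda)\ge b_T$, $\lambda\ge0$, with integer demands $0\le b_T\le|T|$. We prove the following by induction on the integer $t\ge0$:

> If the system has a solution of value $z\le4\Lambda2^t$, then it has an integer solution of value at most $z+6\Lambda+4\Lambda t$.

For $0<\varepsilon\le1$, round every positive demand up to the nearest power of $1+\varepsilon$. The given solution, multiplied by $1+\varepsilon$, meets the rounded demands. In a chain $C$, the number of distinct positive rounded demands is at most

$$2+\log_{1+\varepsilon}|C|\le(2/\varepsilon)(1+\ln|C|).$$

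For each of these values, only the shortest prefix having it is needed, since $c_T(\lambda)$ grows with $T$. A basic optimal solution $\lambda'$ of the rounded system therefore has value at most $(1+\varepsilon)z$ and at most $2\Lambda/\varepsilon$ positive entries.

If $z\le4\Lambda$, take $\varepsilon=1$ and round $\lambda'$ up. The resulting value is at most $2z+2\Lambda\le z+6\Lambda$.

Otherwise $t\ge1$, and we take $\varepsilon=4\Lambda/z$. Then $\lambda'$ has value at most $z+4\Lambda$, and its fractional part has value at most $z/2$. The fractional part meets the integer demands $\max\{0,b_T-c_T(\lfloor\lambda'\rfloor)\}$. Apply the induction hypothesis to these demands and add $\lfloor\lambda'\rfloor$. This proves the claim.

Now use $b_T=|T|$ and $z=z_P\le m$. Since $\Lambda\ge d$, we can take $t=\lfloor\log_2(m/d)\rfloor$. Proposition 1 completes the proof.

(ii) It suffices to treat $d=1$, because the gaps of $d$ copies on disjoint row sets add up.

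*The matrix.* Let $\mathcal U$ consist of the cells of levels $0,\dots,n-1$ of $[0,1)$ and one extra element with $t_1=t_2=t_3=1$. Then $|\mathcal U|=2^n$, and (2) vanishes for the extra element. Define three orders of $\mathcal U$, breaking ties arbitrarily. Order 1 is by increasing $t_1$, order 2 by decreasing $t_2$, and order 3 by increasing $t_3$.

The rows form one sequence. It consists of segments $(q,s)$, for $q=1,\dots,n$ and $s=1,2,3$, in lexicographic order. Segment $(q,s)$ has $2^{n-1}$ consecutive groups of $2^q$ rows each. Its $r$th group belongs to the elements in positions $2r-1$ and $2r$ of order $s$. There are fewer than $3\cdot4^n$ rows in total.

The *generator* $(q,v)$ is the union of the three groups of $v$ in the segments $(q,1),(q,2),(q,3)$. A set is a column if it can be mapped injectively into a generator so that no row is mapped to a later row. This matrix is hereditary, and the row sequence is a chain. Weight $1/2$ on every generator shows that $z_P\le n2^{n-1}$.

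*The integer optimum.* Replace each column of an optimal integer solution by a generator into which it maps. Let $x_{qv}$ be the resulting multiplicities. They satisfy $c_T(x)\ge|T|$ for all prefixes $T$. Put

$$\zeta_{qv}=x_{qv}-\tfrac12,\qquad Z_q=\sum_v\zeta_{qv},\qquad \sigma_q=3\cdot2^{-q}\sum_{q'\le q}2^{q'}Z_{q'},\qquad\sigma_0=0.$$

The gap is at least $\sum_qZ_q$, and $3Z_q=\sigma_q-\sigma_{q-1}/2$. The prefix ending with segment $(q,3)$ shows that $\sigma_q\ge0$.

Let $P$ be an initial segment of order $s$, and write $\zeta_q(P)=\sum_{v\in P}\zeta_{qv}$. If $|P|=2r$, the prefix ending after $r$ groups of segment $(q,s)$ gives

$$\sigma_{q-1}/2+(s-1)Z_q+\zeta_q(P)\ge0 .$$

Since $\zeta_{qv}\ge-1/2$, initial segments of either parity satisfy

$$
\zeta_q(P)\ge-\sigma_{q-1}/2-(s-1)Z_q-1/2.\tag{8}
$$

Fix $q$, and choose $\theta$ by Proposition 5(i) for the coefficients $\zeta_{qv}$. The sets

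$$P_1=\{v:t_1(v)\le\theta\},\qquad P_2=\{v:t_2(v)>\theta\},\qquad P_3=\{v:t_3(v)\le\theta\}$$

are initial segments of the respective orders. By (2) and (8),

$$
-\frac n2\ \ge\ \zeta_q(P_1)+2\zeta_q(P_2)+\zeta_q(P_3)-2Z_q\ \ge\ -2\sigma_{q-1}-6Z_q-2\ =\ -\sigma_{q-1}-2\sigma_q-2 .
$$

Summing over $q$ gives $3\sum_q\sigma_q\ge n(n-4)/2$. Therefore

$$\sum_qZ_q\ge\frac16\sum_q\sigma_q\ge\frac{n(n-4)}{36}.$$

*The final statement.* The upper bound follows from (i), since $x(2+\ln(m/x))^2$ increases with $x$ on $(0,m]$. For the lower bound, use (ii) with the largest $n$ such that $3\cdot4^n\le m/d$. If this $n$ is less than $5$, then $m/d$ is bounded. In that case, take $d$ disjoint copies of the matrix with three rows whose columns are all sets of size at most two. Each copy is a single chain and has gap $1/2$. □
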